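# Generic dictatorship of V-optimal policies in a class of Markov decision processes with multiplicative vector rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markovian deterministic policy of a finite-horizon vector-valued Markov decision process is V-optimal if its return is Pareto efficient from every initial state. With additive rewards, every positive weighting of the criteria yields such a policy. This paper asks which tradeoffs V-optimal policies can express when some or all rewards are multiplicative. We treat smooth, strictly concave models (log-concave in the multiplicative criteria) with at least two states, an interval of actions whose endpoints are unattractive to every criterion, and positive, invertible transition matrices. Suppose there are $m$ criteria and at least $2m+1$ epochs. For almost every epoch- and state-dependent perturbation of the rewards, the V-optimal policies are then exactly the optimizers of a single criterion and the optimizers of weighted sums of the additive criteria. A purely multiplicative model thus has at most $m$ of them. For two criteria we give an explicit sufficient condition for this collapse, which covers time-homogeneous models. We also construct finite multiplicative models in which even approximate V-optimality forces approximate dictatorship of one criterion.

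**Keywords:** Multi-objective Markov decision processes; multiplicative rewards; risk-sensitive control; vector maximization; generic properties.

## 1. Introduction

A policy for a Markov decision process is meant to serve whatever state the system starts in. With one objective this costs nothing, because backward induction produces a policy that is optimal from all states at once. With several objectives, one asks instead for a policy whose return is Pareto efficient from all states at once. A treatment guideline, for instance, should not be improvable in every respect for any class of incoming patients.

Mifrani, Saint-Pierre, and Savy (2025) call such policies *V-optimal*. They compute them by filtering a larger class, the *F-optimal* policies, whose return functions are efficient, and they propose the result as a menu of tradeoffs for a decision maker. For additive rewards the menu is well supplied: as they observe, it contains the optimizer of every positive weighted sum of the criteria. They also extend their methods to multiplicative rewards, where a criterion is the expectation of a product. Probabilities of avoiding failure have this form, as do exponential moments of accumulated rewards (Howard & Matheson, 1972).

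We ask what the menu contains in the multiplicative case. *Can a V-optimal policy trade a multiplicative criterion against another criterion?*

Earlier work does not appear to address this question. Mifrani and Noll (2025) treat additive finite-horizon models by vector linear programming. Feinstein, Kováčová, Neufeld, and Rudloff (2026) show, for additive discounted models, that vectors attainable separately from different states need not be attainable by one Markov policy. Kumar, Bhat, Kavitha, and Hemachandra (2023) solve constrained problems with both kinds of criteria, but from a fixed initial condition.

The closest results in spirit are impossibility theorems for aggregating preferences under different beliefs (Hylland & Zeckhauser, 1979) or different discount factors (Jackson & Yariv, 2015; Pitis, 2023). Pitis allows discount factors that depend on state and action, and shows that consistent weights are obtained by multiplying by these factors along the history. Desai, Critch, and Russell (2018) find a similar drift of weights under different beliefs. The weights in our Lemma 1 are averages of such pathwise weights.

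Those impossibility theorems concern an aggregate preference or an aggregation rule. V-optimality requires neither. A single policy need only be undominated in a single model, and each initial state may justify it by different weights. Example 2 shows that compromises of this kind can exist, so a separate argument is needed to exclude them.

We prove four results.

1. In smooth models with at least two states, an interval of actions, and positive invertible transition matrices, the following holds for almost every perturbation of the rewards. A V-optimal policy that uses an interior action at $2m-1$ or more epochs after the first has the same supporting weights from every state. These weights never combine a multiplicative criterion with another criterion (Theorem 1).
2. If the model is also strictly concave, with interior optima and at least $2m+1$ epochs, this determines the V-optimal set exactly (Theorem 2). A purely multiplicative model has at most $m$ V-optimal policies, each optimizing one criterion.
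3. For two criteria, sustained compromise forces an explicit proportionality among the rewards, without any genericity assumption (Theorem 3).
4. Any purely multiplicative model with positive rewards can be preceded by three epochs, with finitely many states and actions, so that approximate V-optimality implies approximate dictatorship (Theorem 4).

The proof of Theorem 1 counts dimensions by transversality, a standard method for proving generic inefficiency in economics (see, e.g., Dubey, 1986). The point specific to our problem is that each epoch supplies a new independent equation, even when the first-order conditions of different initial states coincide.

Section 2 states the hypotheses. Section 3 proves results (1)–(3), and Section 4 treats finite action sets. Section 5 gives an application to dosing, and Section 6 discusses the scope of the results.

## 2. Model Assumptions and Notation

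There are $N\ge2$ epochs, a finite state space $S$ with $|S|\ge2$, and $m\ge2$ criteria. Action $a$ in state $s$ at epoch $t<N$ earns $R_t(s,a)\in\mathbb R^m$ and leads to state $j$ with probability $p_t(j|s,a)$. The terminal reward is $R_N(s)$. A policy $\pi=(d_1,\dots,d_{N-1})$ assigns an action $d_t(s)$ to each *site* $(t,s)$. The set of policies is $\Pi$, and $P_t$ denotes the transition matrix induced by $d_t$.

The criteria are divided into additive ones, $I_+$, and multiplicative ones, $I_\times$. Either set may be empty. Returns are defined by $u_N^\pi=R_N$ and $u_t^\pi(s)=q_t^\pi(s,d_t(s))$, where

$$
q_t^\pi(s,a)_i=
\begin{cases}
R_t(s,a)_i+\sum_{j}p_t(j|s,a)\,u_{t+1}^\pi(j)_i, & i\in I_+,\\[2pt]
R_t(s,a)_i\cdot\sum_{j}p_t(j|s,a)\,u_{t+1}^\pi(j)_i, & i\in I_\times .
\end{cases}
\tag{1}
$$

Each result specifies which of the following assumptions it uses.

**(A1)** The action set is $[0,1]$. Rewards and transition probabilities are twice continuously differentiable in the action. Multiplicative reward components, including terminal ones, are positive.

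**(A2)** Under every policy, each $P_t$ is invertible and has positive entries.

**(A3)** Transition probabilities are affine in the action. The function $R_t(s,\cdot)_i$ is strictly concave for $i\in I_+$, and its logarithm is strictly concave for $i\in I_\times$.

**(A4)** For all $\pi,t,s,i$, we have $\partial_aq_t^\pi(s,0)_i>0>\partial_aq_t^\pi(s,1)_i$.

Invertibility holds, for example, if the probability of remaining in the current state always exceeds $1/2$. Under (A1) and (A3), condition (A4) holds if transitions do not depend on the action and every reward component peaks in $(0,1)$.

To give meaning to "almost every," let $\xi=(b_{tsi},c_{tsi})\in\mathbb R^n$, where $n=2m|S|(N-1)$. The *model perturbed by $\xi$* has, for $t<N$, the rewards

$$
R_t(s,a)_i+b_{tsi}+c_{tsi}a\quad(i\in I_+),\qquad
R_t(s,a)_i\exp(b_{tsi}+c_{tsi}a)\quad(i\in I_\times).
\tag{2}
$$

Perturbation preserves (A1)–(A3). Since $\Pi$ is a compact cube, (A4) holds on an open set of $\xi$. Null sets refer to Lebesgue measure on $\mathbb R^n$.

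For a fixed policy, define the vector of marginal returns

$$g_t(s)=\partial_aq_t^\pi(s,d_t(s))\in\mathbb R^m.$$

Put $\rho_t(s)_i=1$ for $i\in I_+$ and $\rho_t(s)_i=R_t(s,d_t(s))_i$ for $i\in I_\times$. Let $G_t^i$ be the diagonal matrix with entries $\rho_t(s)_i$, and set

$$M_1^i=\mathrm{Id},\qquad M_{t+1}^i=M_t^iG_t^iP_t.\tag{3}$$

Under (A1) and (A2), $M_t^i$ is invertible, and its entries are positive for $t\ge2$. It is the same matrix for all $i\in I_+$.

Finally, $e_i$ denotes a unit coordinate vector, $\Delta$ is the set of probability vectors in $\mathbb R^m$, and

$$\Lambda=\{\lambda\in\Delta:\operatorname{supp}\lambda\subseteq I_+\}\cup\{e_i:i\in I_\times\}.$$

## 3. Theoretical Results

**Definition 1.** *A policy $\pi$ is V-optimal if there are no $s$ and $\pi'$ with $u_1^{\pi'}(s)\ge u_1^\pi(s)$ componentwise and $u_1^{\pi'}(s)\ne u_1^\pi(s)$. It is weakly V-optimal if there are no $s$ and $\pi'$ with $u_1^{\pi'}(s)_i>u_1^\pi(s)_i$ for all $i$.*

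**Definition 2.** *A policy is dictatorial if there is a criterion that it maximizes from every initial state.*

V-optimal policies are weakly V-optimal. We prove our necessary conditions for the weaker notion, starting with the usual multiplier rule.

**Lemma 1.** *Assume (A1). Then*

$$\frac{\partial u_1^\pi(s)_i}{\partial d_t(j)}=M_t^i(s,j)\,g_t(j)_i.\tag{4}$$

*If $\pi$ is weakly V-optimal, then for each $s$ there is $\lambda^s\in\Delta$ such that the vectors $w_t^s(j)=(\lambda_i^sM_t^i(s,j))_{i\le m}$ satisfy*

$$\langle w_t^s(j),g_t(j)\rangle\,(a-d_t(j))\le0\quad\text{for all sites }(t,j)\text{ and all }a\in[0,1].\tag{5}$$

*Proof.* Changing $d_t(j)$ changes only the $j$th entry of $u_t^\pi(\cdot)_i$, at rate $g_t(j)_i$. For $\tau<t$, Equation (1) expresses $u_\tau^\pi(\cdot)_i$ as $G_\tau^iP_\tau u_{\tau+1}^\pi(\cdot)_i$ plus a term independent of $d_t(j)$. This gives (4).

Let $H$ be the Jacobian of the map $\pi\mapsto u_1^\pi(s)$ at the given policy. The convex set $\{H(\pi'-\pi):\pi'\in\Pi\}$ misses the open positive orthant, since otherwise a small step toward some $\pi'$ would improve every criterion. Separating the two sets gives $\lambda^s\in\Delta$ with $\langle\lambda^s,H(\pi'-\pi)\rangle\le0$ for all $\pi'$. Varying one action at a time gives (5). □

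We call any such family $(\lambda^s)_{s\in S}$ *supporting weights* for $\pi$. At an interior action, (5) requires the single vector $g_t(j)$ to be orthogonal to $w_t^s(j)$ for every initial state $s$. The next theorem shows that, generically, this can happen at many epochs in only one way.

**Theorem 1.** *Assume (A1) and (A2). For almost every $\xi$, the perturbed model has the following property. Suppose a weakly V-optimal policy uses an action in $(0,1)$ at $2m-1$ or more of the epochs $2,\dots,N-1$. Then, for any choice of supporting weights, there is $\lambda\in\Lambda$ with $\lambda^s=\lambda$ for all $s$.*

*Proof.* We show that any exception solves one of finitely many systems of equations, and that each system is solvable only for a null set of $\xi$.

*Step 1: the equations.* Suppose the property fails for $\xi$, $\pi$ and $(\lambda^s)$. Since $|S|\ge2$, there are distinct states $s,s'$ such that

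$$\lambda^s\ne\lambda^{s'}\qquad\text{or}\qquad\lambda^s=\lambda^{s'}\notin\Lambda.\tag{6}$$

The actions $d_1(j)$ with $j\notin\{s,s'\}$ affect none of the equations below, so we reset them to $0$. Let $J$ be the set of sites that now carry an interior action. By (5),

$$\langle w_t^{\sigma}(j),g_t(j)\rangle=0\qquad\text{for }(t,j)\in J,\tag{7}$$

where $\sigma=j$ if $t=1$ and $\sigma=s$ otherwise. Every weight vector in (7) is nonzero.

Choose a set $T$ of $2m-1$ epochs $t\ge2$, and a site $(t,j_t)\in J$ for each. Let $T_1$ consist of those $t\in T$ for which $w_t^s(j_t)$ and $w_t^{s'}(j_t)$ are linearly independent, and put $T_2=T\setminus T_1$. Again by (5),

$$\langle w_t^{s'}(j_t),g_t(j_t)\rangle=0\qquad\text{for }t\in T_1.\tag{8}$$

Suppose $T_2\neq\emptyset$. Since the matrices $M_t^i$ are positive for $t\ge2$, the vectors $\lambda^s$ and $\lambda^{s'}$ have the same support. If this support were a singleton or a subset of $I_+$, then $w_t^s(j_t)$ and $w_t^{s'}(j_t)$ would be positive multiples of $\lambda^s$ and $\lambda^{s'}$. Their dependence would give $\lambda^s=\lambda^{s'}\in\Lambda$, contrary to (6). The support therefore contains some $i\in I_\times$ and some $i'\ne i$, and dependence implies

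$$
h_t:=\log\frac{\lambda_i^sM_t^i(s,j_t)}{\lambda_i^{s'}M_t^i(s',j_t)}
-\log\frac{\lambda_{i'}^sM_t^{i'}(s,j_t)}{\lambda_{i'}^{s'}M_t^{i'}(s',j_t)}=0
\qquad\text{for }t\in T_2.
\tag{9}
$$

*Step 2: the unknowns.* Fix the discrete data: $s,s'$, the set $J$, the endpoint actions outside $J$, the two supports, the sets $T_1,T_2$, the states $j_t$, and $i,i'$ if needed. There are finitely many choices.

The remaining unknowns are $\xi$, the actions in $(0,1)^J$, and the two weight vectors, each in the relative interior of a fixed face of $\Delta$. Let $\Omega$ be the open subset on which the independence defining $T_1$ holds. It is a manifold of dimension at most $n+|J|+2m-2$. The left sides of (7)–(9) define a continuously differentiable map

$$\Phi:\Omega\to\mathbb R^{|J|+2m-1}.$$

*Step 3: the derivative of $\Phi$ with respect to $\xi$ is onto.* Fix a point of $\Omega$, a site $(t,j)\in J$ and a criterion $r$. Move $(b_{tjr},c_{tjr})$ in the direction $(-d_t(j),1)$. By (2), all rewards at the chosen actions stay fixed. So do all returns, all matrices (3), all $h_\tau$, and the marginal returns at other sites. Only $g_t(j)_r$ changes. Its rate of change is $1$ if $r\in I_+$ and $u_t^\pi(j)_r>0$ if $r\in I_\times$.

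We can thus move the vectors $g_t(j)$, $(t,j)\in J$, independently and in arbitrary directions. Each appears in (7) and (8) against either one nonzero vector or two independent vectors. Hence the image of the derivative contains every vector whose coordinates corresponding to (9) vanish.

It remains to show that the functions $h_t$, $t\in T_2$, have independent gradients in $\xi$. From (2) and (3), for $l\in S$,

$$
\frac{\partial h_t}{\partial b_{t-1,l,i}}
=\rho_{t-1}(l)_i\,P_{t-1}(l,j_t)
\left(\frac{M_{t-1}^i(s,l)}{M_t^i(s,j_t)}-\frac{M_{t-1}^i(s',l)}{M_t^i(s',j_t)}\right).
$$

If this vanished for every $l$, rows $s$ and $s'$ of the invertible matrix $M_{t-1}^i$ would be proportional. Choose $l_t$ for which it is nonzero. For $\tau<t$, the function $h_\tau$ involves no reward of epoch $t-1$. The matrix $(\partial h_\tau/\partial b_{t-1,l_t,i})_{\tau,t\in T_2}$ is therefore triangular with nonzero diagonal. This proves surjectivity.

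*Step 4: conclusion.* By the implicit function theorem, $\Phi^{-1}(0)$ is empty or a $C^1$ manifold of dimension at most

$$(n+|J|+2m-2)-(|J|+2m-1)=n-1.$$

Its projection to the $\xi$-coordinates is a null subset of $\mathbb R^n$. The finite union of these null sets contains every exceptional $\xi$. □

Theorem 1 uses no concavity. Under concavity, each $\lambda\in\Lambda$ singles out one policy.

**Lemma 2.** *Assume (A1)–(A4).*

1. *Every action of a weakly V-optimal policy lies in $(0,1)$.*
2. *For $\lambda\in\Lambda$, exactly one policy $\pi^\lambda$ satisfies $\langle\lambda,g_t(j)\rangle=0$ at every site. For each $s$ it maximizes $\langle\lambda,u_1^\pi(s)\rangle$, and every other maximizer has the same return from $s$. In particular, $\pi^\lambda$ is V-optimal.*
3. *A weakly V-optimal policy whose supporting weights all equal $\lambda\in\Lambda$ is $\pi^\lambda$.*

*Proof.* (1) The vector $w_t^j(j)$ is nonnegative and nonzero. If $d_t(j)$ were an endpoint, (A4) would contradict (5) with $s=j$ and $a$ equal to the other endpoint.

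(2) The function $a\mapsto\langle\lambda,q_t^\pi(j,a)\rangle$ depends on $\pi$ only through later decision rules. It is strictly concave if $\operatorname{supp}\lambda\subseteq I_+$. Otherwise it is a strictly log-concave function times a positive affine one, and so is strictly log-concave. By (A4) it has exactly one stationary point, which is interior and is its unique maximizer. Backward recursion therefore determines $\pi^\lambda$ uniquely.

Write $v_t^\pi=\langle\lambda,u_t^\pi\rangle$. Since $\lambda\in\Lambda$, Equation (1) expresses $v_t^\pi(j)$ in terms of $d_t(j)$ and $v_{t+1}^\pi$, and the expression is strictly increasing in every entry of $v_{t+1}^\pi$. Backward induction gives $v_t^\pi(j)\le v_t^{\pi^\lambda}(j)$. Equality at $(t,j)$ forces the two policies to agree there, and forces equality in every state at epoch $t+1$. A maximizer from $s$ thus agrees with $\pi^\lambda$ at $(1,s)$ and at all later epochs, so it has the same return from $s$. A policy dominating $\pi^\lambda$ from $s$ would be such a maximizer, so none exists.

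(3) Here $w_t^j(j)$ is a positive multiple of $\lambda$. Part (1) and (5) give $\langle\lambda,g_t(j)\rangle=0$ at every site. □

**Theorem 2.** *Assume (A1)–(A3) and $N\ge2m+1$. For almost every $\xi$ at which (A4) holds, the V-optimal policies and the weakly V-optimal policies of the perturbed model both form the set*

$$\{\pi^\lambda:\lambda\in\Lambda\}.$$

*In particular, if at most one criterion is additive, this set consists of the dictatorial policies $\pi^{e_1},\dots,\pi^{e_m}$ alone.*

*Proof.* By Lemma 2(1), a weakly V-optimal policy uses interior actions at all $N-2\ge2m-1$ of the epochs $2,\dots,N-1$. Theorem 1 and Lemma 2(3) identify it with some $\pi^\lambda$. Lemma 2(2) gives the converse. □

This collapse is not caused by a shortage of tradeoffs from any one state.

**Proposition 1.** *Assume (A1)–(A4), and suppose $\pi^{e_1}$ and $\pi^{e_2}$ differ at some epoch after the first. Then there are infinitely many efficient return vectors from each initial state.*

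*Proof.* Fix $s$ and put $y=u_1^{\pi^{e_1}}(s)$. At the last epoch where the two policies differ, some action of $\pi^{e_1}$ is not stationary for criterion 2. By (4), there are policies converging to $\pi^{e_1}$ whose second return component from $s$ exceeds $y_2$. By compactness, their returns are bounded above by efficient return vectors $y^{(k)}$. Since $y^{(k)}\ne y$, Lemma 2(2) gives $y_1^{(k)}<y_1$. But $y_1^{(k)}\to y_1$, so infinitely many of these vectors are distinct. □

For two criteria, the obstruction can be exhibited directly. Say that a policy *compromises at epoch $t$* if, in some state $j$, its action is interior and neither component of $g_t(j)$ vanishes.

**Theorem 3.** *Assume (A1), (A2) and $m=2$. Let $3\le K\le N-1$. If a weakly V-optimal policy compromises at each of the epochs $2,\dots,K$, then for $t=2,\dots,K-1$ the ratio $\rho_t(l)_1/\rho_t(l)_2$ is the same in every state $l$.*

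*Proof.* Let $j_t$ be a state in which the policy compromises at epoch $t$. For each $s$, the nonzero nonnegative vector $w_t^s(j_t)$ is orthogonal to $g_t(j_t)$. Both of its components are therefore positive, and their ratio is

$$\gamma_t=-g_t(j_t)_2/g_t(j_t)_1,$$

which does not depend on $s$. In particular, every $\lambda_i^s$ is positive.

The matrices $W_t^i=(\lambda_i^sM_t^i(s,j))_{s,j}$ are thus invertible. Put $B_t=(W_t^2)^{-1}W_t^1$. We have just shown that $B_te_{j_t}=\gamma_te_{j_t}$ for $2\le t\le K$. By (3),

$$B_{t+1}=P_t^{-1}C_tP_t,\qquad\text{where }C_t=(G_t^2)^{-1}B_tG_t^1.$$

The matrix $B_1$ is diagonal. Suppose $B_t$ is diagonal and $t<K$. Then $C_t$ is diagonal and has the eigenvector $P_te_{j_{t+1}}$, with eigenvalue $\gamma_{t+1}$. Every entry of this eigenvector is positive, so $C_t=\gamma_{t+1}\mathrm{Id}$, and hence $B_{t+1}=\gamma_{t+1}\mathrm{Id}$. By induction, $\gamma_tG_t^1=\gamma_{t+1}G_t^2$ for $2\le t<K$. □

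**Corollary 1.** *Assume (A1)–(A4), $m=2$ and $N\ge4$. Suppose that, under every policy,*

1. *$g_t(j)\ne0$ for $t=2,3$ and all $j$, and*
2. *$\rho_2(l)_1/\rho_2(l)_2$ is not constant in $l$.*

*Then there are exactly two weakly V-optimal policies, $\pi^{e_1}$ and $\pi^{e_2}$, and both are V-optimal.*

*Proof.* A weakly V-optimal policy has interior actions. For fixed $j$, the vectors $w_2^s(j)$, $s\in S$, are orthogonal to the same nonzero vector in the plane. The $\lambda^s$ therefore have a common support. If it were $\{1,2\}$, then $g_2(j)$ and $g_3(j)$ would be nonzero vectors orthogonal to positive ones. The policy would compromise at epochs 2 and 3, and Theorem 3 would contradict hypothesis (2). The support is thus a singleton, and Lemma 2 applies. The two policies are distinct by hypothesis (1). □

**Example 1.** Let $S=\{1,2\}$, $N\ge4$ and $\theta>0$. Let transitions follow a fixed positive invertible matrix $P$. Take two multiplicative criteria with terminal rewards $1$ and

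$$R_t(s,a)_i=\exp(\theta r(s,a)_i),\qquad r(s,a)=\Big(s-(a-\tfrac23)^2,\ -(a-\tfrac13)^2\Big).$$

The criteria peak at different actions. Moreover,

$$r(s,a)_1-r(s,a)_2=s+\tfrac13(2a-1)\in[s-\tfrac13,\ s+\tfrac13],$$

and these intervals are disjoint for $s=1,2$. By Corollary 1, the only V-optimal policies are the constant actions $1/3$ and $2/3$, however small $\theta$ is.

As $\theta\to0$, the rescaled returns $(u_1^\pi(s)_i-1)/\theta$ converge to those of the additive model with rewards $r$. In that model every constant action in $[1/3,2/3]$ is V-optimal, by Lemma 2(2). An arbitrarily small sensitivity to risk thus removes every compromise.

Invertibility cannot be dropped from Theorem 2. If the rows of $P$ are made equal, then $u_1^\pi(s)_i$ is $R_1(s,d_1(s))_i$ times a factor independent of $s$ and $d_1$. For each $\alpha\in(0,1)$, one policy then maximizes $\alpha\log u_1^\pi(s)_1+(1-\alpha)\log u_1^\pi(s)_2$ from both states. This gives a continuum of V-optimal policies, which survives small perturbations (2).

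**Example 2.** We show that "almost every" cannot be removed from Theorem 2, and that its horizon bound is sharp for $m=2$. In Example 1, keep $P$ invertible, take $\theta=1/(5N)$, and replace $r$ by

$$r(s,a)=\Big(-s(a-\tfrac23)^2,\ -s(a-\tfrac13)^2\Big).$$

Along any trajectory, the product of rewards in either criterion is $e^{\theta F}$, where $F$ is a function of the $N-1$ actions used. Its Hessian is

$$\theta e^{\theta F}\big(\nabla^2F+\theta\,\nabla F\,\nabla F^{\mathsf T}\big).$$

The eigenvalues of $\nabla^2F$ are at most $-2$, while $\theta|\nabla F|^2\le64/45$. The Hessian is thus negative definite, and it remains so for small $\xi$. Each return component is therefore concave on $\Pi$, and any policy satisfying (5) with strictly positive weights is V-optimal. The same calculation shows that each reward component is strictly concave.

At $\xi=0$, the constant action $1/2$ satisfies (5) with $\lambda^s=(1/2,1/2)$. So for every $N\geq 4$ there is a model satisfying (A1)–(A4) with a nondictatorial V-optimal policy.

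Now take $N=4$ and any sufficiently small $\xi$. Write $R_t$ for the perturbed rewards and $\ell_t=\log R_t$ componentwise. Given $\gamma>0$, let $d_3(j)$ maximize $\gamma R_3(j,a)_1+R_3(j,a)_2$, and let $d_2(j)$ maximize

$$\gamma\,(Pu_3)(j)_1\,\ell_2(j,a)_1+(Pu_3)(j)_2\,\ell_2(j,a)_2.\tag{10}$$

These actions are interior and continuous in $\gamma$. Consider the value of $\log(\rho_2(j)_1/\rho_2(j)_2)$ in state 2 minus its value in state 1. Its limit is close to $-\theta/9$ as $\gamma\to0$, and close to $\theta/9$ as $\gamma\to\infty$. For some $\gamma$, therefore, the ratio takes a common value $z$ in both states.

Define $d_1$ by (10), with $\gamma/z$, $u_2$ and $\ell_1$ in place of $\gamma$, $u_3$ and $\ell_2$. Choose positive weights satisfying

$$\frac{\lambda_1^s\rho_1(s)_1}{\lambda_2^s\rho_1(s)_2}=\frac{\gamma}{z}.$$

Then $w_2^s(j)$ is proportional to $(\gamma/z,1)$ and $w_3^s(j)$ to $(\gamma,1)$. The first-order conditions defining $d_1,d_2,d_3$ give (5), so the policy is V-optimal. It is not dictatorial, because $d_3(j)$ lies strictly between the peaks of the two criteria. The conclusion of Theorem 2 thus fails on an open set of $\xi$ when $m=2$ and $N=4$.

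## 4. Models with Finitely Many Actions

Enumerative algorithms are run on finite action sets. The collapse remains visible on fine grids.

**Corollary 2.** *Consider a model satisfying (A1)–(A4) for which the conclusion of Theorem 2 or Corollary 1 holds. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If the actions are restricted to a finite $\eta$-dense subset of $[0,1]$, then every V-optimal policy of the restricted model is within $\varepsilon$, at every site, of some $\pi^\lambda$ with $\lambda\in\Lambda$.*

*Proof.* Otherwise, V-optimal policies $\pi_k$ on successively finer grids would have a subsequence converging to a policy $\pi$ that is not weakly V-optimal. Some $\pi'$ improves every component of the return of $\pi$ from some state. By continuity, grid approximations of $\pi'$ improve on $\pi_k$ from that state for large $k$ in the subsequence, a contradiction. □

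We next show that finite models can collapse exactly, and that tolerating some inefficiency need not help. For a purely multiplicative model with positive rewards, define

$$
\kappa_V(\pi)=\max_{s,\pi'}\ \min_i\frac{u_1^{\pi'}(s)_i}{u_1^\pi(s)_i},
\qquad
\kappa_D(\pi)=\min_i\ \max_{s,\pi'}\frac{u_1^{\pi'}(s)_i}{u_1^\pi(s)_i}.
$$

We always have $1\le\kappa_V\le\kappa_D$. A policy is weakly V-optimal exactly when $\kappa_V=1$, and dictatorial exactly when $\kappa_D=1$.

**Theorem 4.** *Let $\mathcal M$ be a purely multiplicative model with finitely many states, compact action sets, continuous transition probabilities and positive continuous rewards. Let $C>1$ and $\varepsilon>0$. One can place three epochs, with finitely many states and actions and positive rewards, before $\mathcal M$ so that the following hold in the extended model.*

1. *Every policy satisfies $\kappa_V\ge\min\{C,\ \kappa_D/(1+\varepsilon)\}$.*
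2. *A policy with $\kappa_V<C$ obtains at most $1/C$ of the optimal value in all criteria but one, from every initial state.*
3. *If $\mathcal M$ has finite action sets and $\varepsilon$ is small enough, every weakly V-optimal policy is dictatorial.*

*Proof.* For a policy of $\mathcal M$, let $x\in(0,\infty)^m$ be its return averaged uniformly over initial states. Let $x_i^*$ be the maximum of $x_i$ over policies. By compactness, there is $\Gamma\ge1$ such that $x_i\ge x_i^*/\Gamma$ for all policies and all $i$. Put

$$L=\max\{(1+\varepsilon)C,\ \Gamma^2\},\qquad\delta=\frac{\varepsilon}{(m-1)L}.$$

The new epochs are as follows.

- At the first, the states are the permutations $\sigma$ of $\{1,\dots,m\}$. All reward components are $1$, and the system moves to the pair $(i,\sigma(i))$ with $i$ uniformly distributed.
- At the second, state $(i,j)$ earns $1$ in component $i$ and $\delta$ in the others. The system moves to state $j$.
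- At the third, the decision maker chooses a criterion $f(j)$ in state $j$, and earns $L$ in that component and $1$ in the others. The system then enters $\mathcal M$ at a uniformly distributed state.

The state and action sets can be made independent of the epoch by adding duplicate initial states, unreachable later states and duplicate actions. This changes nothing below.

A policy consists of a map $f$ and a policy of $\mathcal M$ with average return $x$. Put $z_i(j)=L$ if $f(j)=i$, and $z_i(j)=1$ otherwise. The return from $\sigma$ is

$$u_1(\sigma)_i=\frac{x_i}{m}\Big(z_i(\sigma(i))+\delta\sum_{j\ne\sigma(i)}z_i(j)\Big).\tag{11}$$

By the choice of $\delta$, the expression in parentheses lies between $z_i(\sigma(i))$ and $(1+\varepsilon)z_i(\sigma(i))$.

Suppose first that $f$ is not constant. The sets $\{j:f(j)\ne i\}$, $i=1,\dots,m$, are nonempty, and any two of them cover $\{1,\dots,m\}$. By Hall's marriage theorem there is a permutation $\sigma$ with $f(\sigma(i))\ne i$ for all $i$. From this initial state, replacing $f$ by $\sigma^{-1}$ multiplies every return component by at least $L/(1+\varepsilon)\ge C$. Hence $\kappa_V\ge C$.

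Suppose instead that $f\equiv i$. This map maximizes the expression in parentheses for criterion $i$ from every state, so $\kappa_D\le x_i^*/x_i$. From any $\sigma$, compare the policy with $\sigma^{-1}$ followed by a policy attaining $x_i^*$. Component $i$ is multiplied by at least $x_i^*/((1+\varepsilon)x_i)$. Every other component is multiplied by at least

$$\frac{L}{(1+\varepsilon)\Gamma}\ge\frac{\Gamma}{1+\varepsilon}\ge\frac{x_i^*}{(1+\varepsilon)x_i}.$$

Thus

$$\kappa_D\le x_i^*/x_i\le(1+\varepsilon)\kappa_V,\tag{12}$$

which completes the proof of (1).

If $\kappa_V<C$, then $f\equiv i$ for some $i$. From any $\sigma$, replacing $f$ by $\sigma^{-1}$ and keeping $x$ multiplies every other component by at least $C$. This proves (2).

For (3), the ratios $x_i^*/x_i$ take finitely many values. Choose $\varepsilon$ so that none lies in $(1,1+\varepsilon]$. If $\kappa_V=1$, then $f$ is constant, and (12) gives $\kappa_D=1$. □

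**Example 3.** Mifrani et al. (2025) allow multiplicative rewards to vanish. In that generality the V-optimal set can be empty. Set $\delta=0$ in (11). Efficiency from $\sigma$ then requires $f=\sigma^{-1}$, and no map satisfies this for two different permutations.

## 5. Application to Dosing

Consider a patient whose condition is stable ($s=1$) or unstable ($s=2$), and stays the same from one period to the next with probability $0.8$. A dose $a\in[0,1]$ is given in each period. Conditionally on the states and doses, nonfatal acute episodes occur independently across periods. A period is free of an episode with probability

$$R_t(s,a)_1=\beta_s-0.1(a-0.8)^2,\qquad\beta_1=0.99,\quad\beta_2=0.90.$$

The patient's comfort in the period is $R_t(s,a)_2=-(a-0.2)^2$. The second criterion is expected total comfort. The first can be formulated in two natural ways.

Suppose it is the *expected number of episode-free periods*. Both criteria are then additive. Lemma 2(2) shows that, for each $\lambda\in\Delta$, the constant dose

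$$\frac{0.08\lambda_1+0.2\lambda_2}{0.1\lambda_1+\lambda_2}$$

is V-optimal. Every dose between $0.2$ and $0.8$ is on the menu.

Suppose instead that it is the *probability of having no episode at all*. This criterion is multiplicative, with terminal reward $1$. Assumptions (A1)–(A4) hold, and the two criteria are never stationary at the same dose. The ratio in Corollary 1 is $R_2(s,d_2(s))_1$. It lies in $[0.926,0.99]$ for a stable patient and in $[0.836,0.90]$ for an unstable one, so it is never constant.

For every $N\ge4$, the menu therefore contains just two policies: always give $0.2$, or always give $0.8$. Any other schedule of doses, however it depends on time and current condition, can be improved in both criteria for at least one of the two classes of incoming patients. Yet by Proposition 1, each class on its own has infinitely many efficient options.

## 6. Conclusions and Discussion

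V-optimality behaves very differently under the two reward structures. With additive rewards, a common weight vector reconciles all initial states. With a multiplicative criterion, the effective weights depend on past rewards, and their averages retain a trace of the initial state as long as the transition matrices are invertible. Under the assumptions of Theorem 2, this generically rules out every tradeoff involving that criterion.

In such models, a decision maker who wants a compromise should stop at the F-optimal policies and select among them once the initial state is known. Alternatively, the policy can be allowed to remember the initial state. Enlarging only the class of competing policies does not help, since our necessary conditions use Markovian deterministic competitors alone.

The results have limits. Theorems 1–3 concern exact efficiency and give no lower bound on the loss incurred by a compromise. Theorem 4 shows that this loss can be arbitrarily large, but in specially constructed models. The perturbations (2) depend on the epoch, so Theorem 2 does not settle the generic behavior of time-homogeneous models, which we reach only for two criteria, through Theorem 3 and Corollary 1. We have not determined the shortest horizon that forces the collapse when $m\ge3$, nor treated randomized policies as candidates.
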